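# A Sharp Navigability Threshold for Preferential Attachment Graphs with Balanced Affinities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the PAGA model of Lee, Zaheer, Günnemann and Smola, a new vertex links to vertices that are popular or similar to it. The resulting graph has short paths. We determine when similarity can help to find them.

Suppose that each of the $n$ vertices brings $m\ge2$ edges, and that the affinity is *balanced*: a typical vertex has the same average affinity $a$ to every age group. We prove that a local search visiting $o(n)$ vertices reaches a random target with probability at most $\zeta+o(1)$. Here $\zeta<1$ is the survival probability of an explicit branching process, and it vanishes exactly when $a\le(\sqrt m-\sqrt{m-1})^2$. Above this threshold, for every $\varepsilon>0$, we construct a balanced affinity, depending on $n$, under which a search succeeds with probability at least $\zeta-\varepsilon$ after reading $O(\log n)$ adjacency entries. This order is optimal. For bounded affinities with mean bounded away from zero, $o(n)$ visits succeed with probability $o(1)$.

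## 1 INTRODUCTION

Milgram's letter experiment [1] showed that social networks contain short paths. As Kleinberg [2] stressed, it also showed that people can find such paths from local information. A participant has two natural clues: which acquaintances are well connected, and which resemble the target.

Preferential Attachment in Graphs with Affinities (PAGA), due to Lee et al. [3], offers both clues. It adds an arbitrary affinity $f(u,v)$ to the degree term of preferential attachment. Theorem 3 of [3] gives the first half of Milgram's observation, a logarithmic diameter. Since $f$ is arbitrary, one might expect a good choice of $f$ to give the second half too.

This paper finds the exact limit of that improvement for balanced affinities, which favor no particular vertices or ages. When the mean affinity is at or below an explicit threshold, every such affinity forces a linear search. Above the threshold, a suitable affinity permits logarithmic search, but only for a fraction of the targets. We identify the best possible fraction.

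**Outline:** Sec. 2 reviews earlier work. Sec. 3 defines the problem, states the lower bound and the matching construction, and outlines their proofs. Sec. 4 evaluates the bounds for the parameters used in [3], and Sec. 5 concludes. The appendices contain the full proofs.

## 2 RELATED WORK

Limits are taken as $n\to\infty$ with $m\ge2$ fixed, and whp means with probability tending to one. We use the following notation.

| Symbol | Meaning |
|---|---|
| $G$ | PAGA graph on $\{1,\dots,n\}$ with $M=mn$ edges |
| $v/n$ | Time of vertex $v$ |
| $\bar f_t$ | Average affinity $\frac1{t-1}\sum_{v<t}f(v,t)$ |
| $a,\ q$ | Mean affinity, and $q=a/(1+a)$ |
| $s,\ z$ | Source and target |

### 2.1 Navigable networks

Kleinberg [2] obtained polylogarithmic routing in a lattice with random shortcuts. Bringmann et al. [4] removed the lattice. In their geometric inhomogeneous random graphs, popularity and proximity are *multiplied*. For every degree exponent in $(2,3)$, greedy routing with backtracking whp reaches a target in the same component in $O(\log\log n)$ steps. PAGA *adds* the two terms, and we show that the outcome is very different.

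### 2.2 Search in preferential attachment graphs

Adamic et al. [5] studied searches that exploit hubs. Borgs et al. [6] proved that a local search finds the oldest vertex in polylogarithmic time.

The closest lower bounds that we know are those of Duchon, Eggemann and Hanusse [7]. They concern finding the last vertex in the Móri and Cooper–Frieze models, which have no affinities, and the strongest is of order $\sqrt n$. Our bound is linear and covers whole classes of affinities. It holds even if one visit reveals all neighbors of a hub.

### 2.3 Percolation and routing

Angel et al. [8] compared the thresholds for connectivity and for efficient routing in percolated hypercubes and meshes. We borrow two ideas from them: placing a cut around the target, and searching a supercritical tree depth first. Routing along de Bruijn graphs is familiar from distributed hash tables [9].

The critical value in our results is that of percolation on the uniform attachment graph, found by Bollobás and Riordan [10]; see [11] for preferential attachment. We rederive it for completeness. What is new is that it governs search in PAGA, uniformly over balanced affinities.

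## 3 SEARCH IN GRAPHS WITH AFFINITIES

### 3.1 Motivation and Contributions

Every PAGA edge has one of two causes: it follows the affinity, or it copies the head of an earlier edge. Copying creates hubs and shortcuts, but it ignores the attributes of the new vertex. A searcher can therefore steer toward the target only along affinity edges. If these leave the target in a small component, the searcher must hit that component by chance.

Our contributions are:

- A linear lower bound, with an explicit ceiling on the success probability, for all balanced affinities.
- A balanced affinity and a search that approach this ceiling at logarithmic cost.
- As a consequence, the exact threshold for navigability within the balanced class.

### 3.2 Model

**The graph.** Let $f\ge0$ be symmetric, with $f(v,v)=0$. It may depend on $n$. The $i$th edge of vertex $t$ has number $e=m(t-1)+i$ and *tail* $t$. The edges of vertex 1 are loops. For $t\ge2$, rule (15) of [3] chooses the *head* of $e$ as follows:

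$$
\Pr\{\text{head}=v\}=\frac1{Z_e}\begin{cases}\mathrm{in}(v)+mf(v,t)&v<t,\\ \mathrm{in}(t)+i\bar f_t&v=t,\end{cases}\qquad Z_e=(1+\bar f_t)e-1 .
$$

Here $\mathrm{in}(v)$ counts the earlier edges with head $v$. As in Simon's model [12], we can instead let the edges make independent choices. Edge $e$ becomes

- a *copy* of any given earlier edge, taking its head, with probability $1/Z_e$;
- an *affinity edge* with head $v<t$ with probability $\pi_e(v)=mf(v,t)/Z_e$;
- an affinity loop with probability $\pi_e(t)=i\bar f_t/Z_e\le1/t$.

The edges of vertex 1 count as affinity edges. An affinity edge $c$ is the *founder* of a *family*, consisting of $c$ and its iterated copies.

**The affinities.** We call $f$ *balanced with mean* $a>0$ if, for every $x\in(0,1]$,

$$
\frac1n\sum_{u=1}^n\Big|\frac1n\sum_{v\le xn}f(u,v)-ax\Big|\to0. \tag{1}
$$

For example, let $f(u,v)=k_n(l(u),l(v))$ with i.i.d. attributes $l(v)$. Suppose that $\mathbf E\,k_n(y,l(v))=a$ for all $y$, and that $\sup k_n=o(n)$. Chebyshev's inequality gives (1) in probability, and Theorem 1 applies conditionally on the attributes. No restriction is placed on the dimension or geometry of the attribute space.

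We call $f$ *bounded* if there are constants $F,a_0>0$ such that $f\le F$ everywhere and $\bar f_t\ge a_0$ for all but $o(n)$ vertices $t$.

**The search.** The source $s$ and target $z$ are uniform vertices, independent of each other and of $G$. A search knows $n$, $f$, $s$ and $z$, and has unlimited memory and computation. Initially only $s$ is *seen*. In each step the search *visits* any seen vertex and receives its adjacency list, whose entries become seen. It succeeds when $z$ is seen. Its *cost* is the total degree of the visited vertices.

Our linear lower bound counts only visits, whereas our algorithm pays the full cost.

**The branching process.** In the tree $\mathcal T_q$, each individual has a time in $(0,1)$ and is *old* or *young*. The root is old and has a uniform time. An individual with time $x$ has, independently,

- young children at the points of a Poisson process of intensity $mq\,dy/y$ on $(x,1)$;
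- $\mathrm{Bin}(m,q)$ old children if it is old, and $\mathrm{Bin}(m-1,q)$ if it is young, at independent uniform times in $(0,x)$.

Let $\zeta(q)=\Pr(|\mathcal T_q|=\infty)$. Lemma 7 shows that $\zeta(q)>0$ exactly when $q>q_c$, or equivalently $a>a_c$, where

$$
q_c=\frac1{2\big(m+\sqrt{m(m-1)}\big)},\qquad a_c=\big(\sqrt m-\sqrt{m-1}\big)^2 .
$$

### 3.3 Lower bound

**Theorem 1** *Consider any search that makes $o(n)$ visits.*

*(i) If $f$ is balanced with mean $a$, it succeeds with probability at most $\zeta(q)+o(1)$.*

*(ii) If $f$ is bounded, it succeeds with probability $o(1)$.*

**Proof outline** (details in Appendix B):

1. In case (i), let $S$ be the component of $z$ in the graph of affinity edges. With probability close to $1-\zeta(q)$ it has bounded size. In case (ii), take $S=\{z\}$.
2. Give the families random weights. Conditionally on these, the copies choose their founders independently.
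3. Resample the choices that lead to $S$. This yields a graph $G'$ on the other vertices that does not reveal where $S$ is attached.
4. Show that whp the search runs identically on $G$ and $G'$.

Some restriction on $f$ is necessary. Take $f(1,t)=a(t-1)$ and all other affinities zero. Then vertex 1 has linear degree, and two visits succeed with probability bounded away from zero for every $a>0$.

### 3.4 A matching construction

**Theorem 2** *Let $a>a_c$ and $\varepsilon>0$. There are a constant $C$, a balanced affinity (depending on $n$) with $\bar f_t=a$ for all $t\ge2$, and a search of cost at most $C\log n$ that succeeds with probability at least $\zeta(q)-\varepsilon$ for all large $n$.*

**Proof outline** (details in Appendix C):

1. Divide the vertices into cells of size $\Theta(\log n)$, indexed by the nodes of a de Bruijn graph. Keep most of the affinity inside cells and send the rest along de Bruijn arcs.
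2. Show that, from a positive fraction of each cell, a bounded exploration finds many edges into the next cell.
3. Follow these edges depth first. In $O(\log n)$ steps this gives $\Omega(\log n)$ random arrivals in the cell of $z$.
4. If the component of $z$ in its cell is large, one of the arrivals is likely to hit it.

**Proposition 3** *For any affinity, a search of cost at most $T$ succeeds with probability at most $2^T/n$.*

**Proof:** Fix $G$ and $s$. A seen vertex is reached from $s$ by a path through distinct visited vertices. Encode the path by the positions of its steps in the adjacency lists. These are positive integers with sum at most $T$, and there are at most $2^T$ such sequences. So at most $2^T$ targets can be found. □

**Corollary 4** *Among balanced affinities with mean $a$, the supremum of the limiting success probabilities of searches with $o(n)$ visits is $\zeta(a/(1+a))$. Searches of cost $O(\log n)$ have the same supremum. It is positive if and only if $a>(\sqrt m-\sqrt{m-1})^2$.*

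**Proof:** Combine Theorems 1 and 2 with Lemma 7. □

## 4 CONSEQUENCES FOR FITTED MODELS

Lee et al. match $2+a$ to the observed degree exponent and regard $0.1\le a\le0.5$ as realistic. For $m=2$ and $m=3$ the threshold lies in this range.

Even above the threshold, some targets stay out of reach. The root of $\mathcal T_q$ is childless with probability $(1-q)^m\int_0^1x^{mq}dx$, so

$$1-\zeta(q)\ge\frac{(1-q)^m}{1+mq}.$$

| $m$ | 2 | 3 | 5 |
|---|---|---|---|
| Threshold $2+a_c$ | 2.172 | 2.101 | 2.056 |
| Lower bound on $1-\zeta$ at $a=0.48$ | 0.27 | 0.15 | 0.05 |

Theorem 1(ii) covers the two kinds of affinity used in [3]. One is a fixed number of equal blocks arriving in random order. The other is a fixed multiple of a sigmoid of a fixed bilinear form in bounded features. It also covers constant $f$, which is the Buckley–Osthus model [13]. All these graphs require linearly many visits for any fixed positive success probability.

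## 5 CONCLUSION AND FUTURE WORK

For balanced affinities, the small world property of PAGA can be made algorithmic exactly when the affinity edges percolate. At that point the least cost of reaching a positive fraction of the targets drops from linear to logarithmic.

Our construction uses the final size $n$, and it is not a decreasing function of a distance. We leave open whether such a function, chosen independently of $n$, can attain the same cost and success probability.

## A Preliminary Lemmas

Give every edge an independent $\mathrm{Exp}(1)$ variable. For a founder $c$, let $n_c$ be the size of its family, and let the *weight* $w_c$ be the sum of these variables over the family.

**Lemma 5** *Let $f$ be balanced or bounded. For every $\varepsilon>0$ there is $\gamma>0$ such that, for large $n$, the following hold with probability at least $1-\varepsilon$:*

*(i) any $\gamma n$ families have total size and total weight at most $\varepsilon n$;*

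*(ii) any $\gamma n$ vertices have total degree at most $\varepsilon n$.*

**Proof:** In both cases there is $a_0>0$ with $\bar f_t\ge a_0$ for all but $o(n)$ vertices. For balanced $f$ this follows from (2) below, which uses only (1).

(i) Fix $\delta>0$ and put $k=\lceil\delta M\rceil$. The families founded by the first $k$ edges have expected total size, and expected total weight,

$$k\prod_{e>k}(1+1/Z_e)\le\big(\delta^{a_0/(1+a_0)}+o(1)\big)M .$$

A family of current size $j$ gains edge $e$ with probability $j/Z_e\le j/(e-1)$. Hence a founder $c>k$ satisfies

$$\mathbf E\,w_c^2=\mathbf E\,n_c(n_c+1)\le2\prod_{e>c}\Big(1+\frac2{e-1}\Big)\le\frac2{\delta^2}.$$

Choose $\delta$ small and apply Markov's inequality to the early families. For the others, apply it to $\sum n_c^2$ and $\sum w_c^2$, and use Cauchy–Schwarz with $\gamma$ small.

(ii) Let $X_v$ count the affinity edges $e>\delta M$ with head $v$. This is a sum of independent indicators, with mean $\mu_v\le C_\delta(1+\frac1n\sum_tf(v,t))$. Thus $\mathbf E\sum_v(X_v-\mu_v)^2\le\sum_v\mu_v\le M$. By boundedness, or by (1) with $x=1$, every set $Q$ satisfies

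$$\sum_{v\in Q}X_v\le C'_\delta|Q|+o(n)+\Big(|Q|\sum_v(X_v-\mu_v)^2\Big)^{1/2}.$$

At most $\delta M$ further families have their head in $Q$. Taking $\delta$ and then $\gamma$ small, we can apply (i) to all families with head in $Q$. The out-edges add $m|Q|$. □

We often use the following consequence. If a set, possibly random, has $o(n)$ vertices whp, then so does its neighborhood of any fixed radius.

**Lemma 6** *Let $f$ be balanced with mean $a$, and fix $r$. In the graph of affinity edges, the ball of radius $r$ around a uniform vertex, marked with times, converges in distribution to the first $r$ generations of $\mathcal T_q$.*

**Proof:** Apply (1) on a slowly refined grid and use monotonicity in $x$. This gives $\varepsilon_n\to0$ such that all but $o(n)$ vertices $u$ satisfy

$$u\ge\sqrt{\varepsilon_n}\,n,\qquad \sup_x\Big|\frac1n\sum_{v\le xn}f(u,v)-ax\Big|\le\varepsilon_n. \tag{2}$$

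Call these vertices *typical*. They satisfy $\bar f_u=a+o(1)$ and $\max_vf(u,v)=o(n)$, uniformly. By (1), the rows of $f$ at atypical vertices have total sum $o(n^2)$. So, by symmetry, all but $o(n)$ typical vertices $u$ also satisfy $\sum_{v\text{ atypical}}f(u,v)=o(n)$. Call these *regular*. By Lemma 5, whp the ball contains only regular vertices.

Explore the ball one vertex at a time. Suppose that boundedly many vertices have been found, all regular and with times at least $\delta$. The unrevealed edges are independent. Each is conditioned not to be an affinity edge into an explored vertex, which changes its other probabilities by a factor $1+o(1)$.

Let the next vertex $u$ have time $x$. By (2), each of its unrevealed out-edges is an affinity edge with probability $q+o(1)$, and the time of its head is then asymptotically uniform on $(0,x)$. There are $m-1$ such edges if $u$ was found through one of its own out-edges, and $m$ otherwise.

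An edge with typical tail $t>u$ is an affinity edge into $u$ with probability

$$(1+o(1))\frac{f(u,t)}{(1+a)t}=o(1).$$

Atypical tails contribute $o(1)$ in total. By (2), summation by parts and Poisson approximation, the times of the in-neighbors converge to a Poisson process of intensity $mq\,dy/y$ on $(x,1)$.

Loops and repeated vertices have probability $o(1)$. Finally let $\delta\to0$ and let the bound on the number of vertices grow. □

**Lemma 7** *We have $\zeta(q)>0$ if and only if $q>q_c$. For $q>q_c$:*

*(i) for every $E\subset(0,1)$ of positive measure, an infinite $\mathcal T_q$ almost surely contains infinitely many old individuals with time in $E$;*

*(ii) the survival probability is bounded below uniformly in the type and time of the root;*

*(iii) $\zeta(q')\to\zeta(q)$ as $q'\uparrow q$.*

**Proof:** Let $\phi=\sqrt{m/x}$ for an old individual with time $x$, and $\phi=\sqrt{(m-1)/x}$ for a young one. Direct integration shows that the expected sum of $\phi$ over its children is

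$$(q/q_c)\,\phi-2mq\sqrt{m-1}.$$

If $q\le q_c$, summing over generations gives $2mq\sqrt{m-1}\;\mathbf E|\mathcal T_q|\le\mathbf E\,\phi(\text{root})<\infty$.

Now let $q>q_c$, and temporarily allow young children at all times in $(x,\infty)$. This process is invariant under rescaling of time, and $\phi$ is an eigenfunction with eigenvalue $q/q_c$. The expected number of $k$-step lines of descent with a given property $P$ is therefore

$$(q/q_c)^k\,\mathbf E\big[\phi(X_0)/\phi(X_k);\,P\big],$$

where $X$ is the Markov chain obtained by tilting the mean offspring kernel by $\phi$. This chain keeps its type with probability $2mq_c$ in either state. Its log-time moves by an exponential variable of mean 2, downward if the new type is old and upward if it is young. It thus has zero drift.

Start from an old individual. By the central limit theorem, with probability bounded below, $X_k$ is old and the log-time has changed by an amount in $[-\sqrt k,0]$. The expected number of such lines is at least a constant times $(q/q_c)^k\exp(-\sqrt k/2)$, which exceeds 2 for some $k$. For large $A$, it still exceeds 1 if we keep only lines whose time never exceeds $A$ times the initial time. Iterating from their endpoints gives a supercritical Galton–Watson process. When started before time $1/A$, it lies inside $\mathcal T_q$. Hence $\zeta(q)>0$.

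(i) We may assume that $E\subset(0,x_0)$ with $x_0<1$. With probability at least $qx_0\cdot(1-x_0^{mq})\cdot q|E|$, any individual has a child before $x_0$, which has a child after $x_0$, which has an old child in $E$. Apply the conditional Borel–Cantelli lemma.

(ii) Use the same three steps, with $E$ the set of times at which an old root survives with probability at least $\zeta(q)/2$.

(iii) Label the edges of $\mathcal T_q$ independently and uniformly in $(0,q)$. Keeping the labels below $q'$ gives $\mathcal T_{q'}$. Fix $q_0\in(q_c,q)$. By (ii) and Lévy's zero–one law, an infinite tree almost surely contains an individual with an infinite line of descent labeled below $q_0$. The finite path to this individual has all its labels below some $q'<q$. □

## B Proof of Theorem 1

We may assume that the search is deterministic and stops if it receives impossible answers. Write $\zeta=\zeta(q)$ in case (i) and $\zeta=0$ in case (ii).

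In case (i), call all affinity edges *guided*. In case (ii), call an affinity edge guided only if its tail $t$ has $t=1$ or $\bar f_t<a_0$. All other edges, including all copies, are *blind*. Let $S$ be the component of $z$ in the graph of guided edges, and let $H$ be the set of founders with tail in $S$.

**Independent choices.** Let $\mathcal F$ record $s$, $z$, which edges are copies, the heads of the guided edges, and the weights. For a blind edge $e$, let $Y_e$ be its founder if it is a copy, and its head otherwise. We claim that the $Y_e$ are independent given $\mathcal F$. This is a variant of the Pólya urn representation of [14].

Given which edges are copies, an assignment of the copies to earlier founders has probability $\prod_c(n_c-1)!\big/\prod_{e\text{ copy}}(e-1)$. Given the assignment, the weights have density $\prod_cw_c^{n_c-1}\exp(-w_c)/(n_c-1)!$. As a function of the assignment, the product is proportional to $\prod_{e\text{ copy}}w_{Y_e}$. The heads of the affinity edges are independent of each other and of all this. The claim follows, and a copy satisfies

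$$\Pr(Y_e=c\mid\mathcal F)=w_c/W_e\quad(c<e),\qquad W_e=\sum_{c<e}w_c. \tag{3}$$

Blind affinity edges occur only in case (ii). Each takes any given head with probability at most $mF/(a_0e)$.

**A good event.** Let $\mathcal E\in\mathcal F$ be the event that

$$|S|\le k,\quad s\notin S,\quad S\subset(\delta n,n],\quad \sum_{c\in H}w_c\le k',\quad W_e\ge e/2\ \text{ for all }e\ge\delta n .$$

Fix $\varepsilon>0$. We claim that suitable constants $k,k',\delta$ give $\Pr(\mathcal E)\ge1-\zeta-\varepsilon$ for large $n$.

In case (i), Lemma 6 gives $\Pr(|S|\le k)\to\Pr(|\mathcal T_q|\le k)$, which is close to $1-\zeta$ for large $k$. In case (ii) there are only $o(n)$ guided edges, so $S=\{z\}$ whp.

Since $z$ is uniform, the probability that $|S|\le k$ and $S$ meets $\{s\}\cup[1,\delta n]$ is at most $k(\delta+1/n)$. For the same reason,

$$\mathbf E\Big[\sum_{c\in H}w_c;\ |S|\le k\Big]\le\frac kn\,\mathbf E\sum_cw_c=km.$$

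Finally, $W_e$ is at least the sum of the first $e-1$ exponential variables, so the last condition holds whp. This proves the claim. We work on $\mathcal E$ from now on.

**Removing $S$.** Let $e$ be a blind edge with tail outside $S$. Call a value of $Y_e$ *dangerous* if it is a founder in $H$ or a head in $S$. This requires $e\ge\delta n$, so its probability $p_e$ is $O(1/n)$.

Generate $Y_e$ as follows. Draw $Y'_e$ from its law conditioned on not being dangerous. Draw an independent indicator $\xi_e$ with mean $p_e$. Put $Y_e=Y'_e$ if $\xi_e=0$, and otherwise draw from the law conditioned on being dangerous.

Take the edges with tails outside $S$, and use the choices $Y'$. No guided edge leaves or enters $S$, so they form a graph $G'$ on the complement of $S$. One of these edges can have a different head in $G$ only if it, or its founder in $G'$, has $\xi=1$. The expected number of such edges is $O(1)$.

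**Comparing the runs.** Run the search on $G'$. Let $Q$ be the visited set and $E_Q$ the set of edges of $G'$ incident with $Q$. We have $|Q|=o(n)$. By Lemma 5 and the preceding paragraph, whp $|E_Q|=o(n)$ and the founders in $E_Q$ have total weight $o(n)$.

Both $Q$ and $E_Q$ are determined by $\mathcal F$ and $Y'$. Conditioning on $Y'$ changes neither the law of the indicators $\xi$ nor that of the choices made by edges with tail in $S$. Hence each of the following events has probability $o(1)$:

1. An edge of $E_Q$, or its founder in $G'$, has $\xi=1$. The conditional probability is $O(|E_Q|/n)$.
2. A blind affinity edge with tail in $S$ has its head in $Q$. The conditional probability is $O(|Q|/n)$.
3. A copy with tail in $S$ chooses a founder in $E_Q$. By (3), the conditional probability is $O(1/n)$ times the weight of these founders.

Suppose that none of them occurs. Then all edges of $E_Q$ are unchanged in $G$, and no founder in $H$ has its head in $Q$. An edge whose head differs between the two graphs points, in $G$, into $S$ or to the head of a founder in $H$. So it does not point into $Q$. Nor does a copy with tail in $S$: its founder lies in $H$, or is a changed edge, or is an unchanged edge outside $E_Q$.

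Thus every vertex of $Q$ has the same adjacency list in $G$ and $G'$. The two runs coincide, and $z$ is never seen. The success probability is at most $\Pr(\mathcal E^c)+o(1)\le\zeta+\varepsilon+o(1)$. □

**Remark.** Suppose that $f$ is bounded and $\bar f_t\ge a_0$ for all $t\ge2$. Then the proof also applies to the fixed target $z=n$ studied in [7], with any fixed source $s\ne n$. Indeed $S=\{n\}$, and the weight of $H$ has expectation at most $m$.

## C Proof of Theorem 2

It suffices to obtain success probability $\zeta(q)-O(\varepsilon)$. We choose constants in the order $\eta,\rho,D,R,\ell,\delta_0,r,K,h,\delta$.

### C.1 The affinity

By Lemma 7, choose $\eta>0$ so that $q'=(1-\eta)q$ satisfies $q'>q_c$ and $\zeta(q')\ge\zeta(q)-\varepsilon$.

Let $d$ be the largest integer with $Kd\,2^d\le n$. Put $N=2^d$ and $L=n/N$, so that $Kd\le L\le3Kd$ for large $n$. The *cell* of $v$ is $[v]=v\bmod N$. The de Bruijn digraph on the cells has arcs from $\alpha$ to $2\alpha$ and $2\alpha+1$ modulo $N$, and has diameter $d$. The matrix

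$$\kappa(\alpha,\beta)=(1-\eta)\,\mathbf 1\{\beta=\alpha\}+\tfrac\eta2\,\mathbf 1\{\beta\in\{2\alpha,2\alpha+1\}\}$$

is doubly stochastic. For $v<t\le N$ put $f(v,t)=a$. For $v<t$ with $t>N$ put

$$f(v,t)=\frac{a\,(t-1)\,\kappa([t],[v])}{\#\{u<t:[u]=[v]\}} ,$$

and extend $f$ symmetrically. Then $\bar f_t=a$ for all $t\ge2$.

To check (1), note that all row sums of $f$ are $O(n)$. If $u/n$ is bounded below, any $N$ consecutive vertices on one side of $u$ contribute $(1+o(1))aN$ to row $u$, because $\kappa$ is doubly stochastic. Since $N=o(n)$, the affinity is balanced.

A non-loop affinity edge with tail $t>N$ chooses a cell according to $\kappa$, and then a uniform earlier vertex of that cell. Call it *local* if it uses the first term of $\kappa$, and a *shift* in one of two *directions* otherwise. An edge is local with probability $q'+o(1)$, and a shift in a given direction with probability $\eta q/2+o(1)$.

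For each cell $\alpha\ne[z]$, fix the next cell on a shortest directed path to $[z]$. A shift from $\alpha$ to that cell is an *exit*.

Let $\rho>0$ be the uniform lower bound of Lemma 7(ii) for $\mathcal T_{q'}$, and put $D=\lceil32/\rho\rceil$. Let $I_1,I_2,\dots$ be independent indicators with mean $\rho/16$. By the strong law, we can choose $R$ so that, with probability at least $1-\varepsilon$,

$$R+D(I_1+\dots+I_j)-j>j/2\qquad\text{for all }j\ge0. \tag{4}$$

### C.2 Three properties of the graph

**Lemma 8** *Let $U$ be the set reachable from $s$ along at most $\ell$ out-edges. There are $\ell$ and $\delta_0\in(0,1/2)$, independent of $K$, such that for large $n$ the following holds with probability at least $1-\varepsilon$: $U\subset(\delta_0n,n]$, and at least $R$ exits have tail in $U$ and head outside $U$.*

**Proof:** Expose the out-edges generation by generation, tracing each copy back to its founder. Each exposed edge is a copy with probability at most $1-q$. So, for fixed $\ell$, the number of choices exposed is bounded in probability, uniformly in $K$.

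Each choice multiplies the current time by an asymptotically uniform factor in $(0,1)$, and gives probability $o(1)$ to any particular vertex or edge. Hence whp nothing is met twice. Moreover, for small $\delta_0$, all times exceed $\delta_0$ with probability at least $1-\varepsilon/3$.

Whp the cell $[z]$ misses $U$, since $|U|$ is bounded. Each of the $m^{\ell+1}$ out-edges of the last generation is then an exit with probability $\eta q/2+o(1)$, independently. Choose $\ell$ large and then $\delta_0$ small. □

Let $\Lambda$ be the graph of local edges between vertices later than $n/r$. Let $B(u)$ be the set of vertices joined to $u$ in $\Lambda$ by a path of length at most $r$ whose vertices all have $\Lambda$-degree at most $r$. This relation is symmetric, and $|B(u)|\le b:=r^{r+1}$. Call $u$ *rich* if, in each direction, at least $D$ shifts have their tails in $B(u)\cap(n/2,n]$.

**Lemma 9** *There is $r$ such that, for every sufficiently large $K$, whp the following holds. For all $x\in[\delta_0,1]$, every cell contains at least $\rho xL/4$ rich vertices with time at most $x$.*

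**Proof:** Within a cell, local edges choose uniform earlier heads, and $L\to\infty$. The exploration in Lemma 6 therefore gives the limit $\mathcal T_{q'}$, uniformly over cells. In this limit, each non-local out-edge is independently a shift in either direction with fixed positive probability.

By the argument for Lemma 7(i), an infinite tree almost surely has infinitely many shifts in each direction with tails after time $1/2$. Its root is then rich for all large $r$. So we can fix $r$, independently of $K$, with the following property. For each of the finitely many values $x=2^{-j}\in[\delta_0/2,1]$, the expected number of rich vertices up to time $x$ in any cell is at least $3\rho xL/4$ for large $n$.

This number is a function of the independent choices of the $O(L)$ edges with tails in the cell. Changing one choice involves three vertices: the tail and two heads. It affects only those $u$ whose set $B(u)$ contains one of them before or after the change. So the number changes by at most $6b$.

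By the Azuma–Hoeffding inequality, it falls below $\rho xL/2$ with probability at most $\exp(-c_0L)$, where $c_0>0$ does not depend on $K$. Since $L\ge Kd$, a union bound over the $2^d$ cells succeeds for large $K$. Rounding a general $x$ down to a power of 2 loses at most a factor 2. □

Fix such an $r$, and such a $K$ with $K\ge56\,bD^2/(\rho\delta_0)$. Choose $h$ with $\exp(-h/(20K))\le\varepsilon$.

Let $S_z$ be the component of $z$ in the graph of local edges between vertices later than $\delta n$. By the limit $\mathcal T_{q'}$ and Lemma 7(i), we can choose $\delta\le\min(\delta_0,1/r)$ so that, for large $n$,

$$\Pr\big(|S_z\cap[1,n/2]|\ge h\big)\ge\zeta(q')-\varepsilon. \tag{5}$$

**Lemma 10** *There is $C_0$ such that whp every set $A\subset(\delta n,n]$ that is connected by affinity edges has total degree at most $C_0(|A|+\log n)$ in $G$.*

**Proof:** For $v>\delta n$ we have $\sum_e\pi_e(v)\le C_1$ for a constant $C_1$. There are at most $4^k$ rooted plane trees on $k$ vertices. So the expected number of $k$-vertex trees of affinity edges in $(\delta n,n]$ is at most $n\,(4(C_1+m))^k$.

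Condition on one such tree being present, and let $A$ be its vertex set. The other edges remain independent. Let $X_e$ be $k$ plus the number of non-tree edges up to $e$ with head in $A$. Given the past, a non-tree edge $e$ has its head in $A$ with probability at most $\pi_e(A)+X_{e-1}/(\delta n)$. Thus, for $0\le\theta\le1$,

$$\mathbf E\big[\exp(\theta X_e)\mid\text{past}\big]\le\exp\Big(\theta\Big(1+\frac2{\delta n}\Big)X_{e-1}+2\pi_e(A)\Big).$$

Iterate backward from $\theta_0=\exp(-2m/\delta)$. The parameter stays below 1, so

$$\mathbf E\exp(\theta_0X_M)\le\exp\big((1+2C_1)k\big).$$

The total degree of $A$ is at most $X_M+mk$. Markov's inequality and a union bound over trees and $k$ finish the proof. □

### C.3 The search

Assume for now that the search can recognize local edges and exits. Whenever it selects among exits, it takes those with the lowest edge numbers. Ordering by tail, with ties broken at random, works equally well; what matters is that the selection ignores the heads, apart from their lying outside $U$.

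1. Visit $U$. Push onto a stack $R$ exits with tail in $U$ and head outside $U$.
2. Repeat the following at most $4Dd$ times, stopping after $\lfloor d/5\rfloor$ deliveries. Pop the top exit, and let $u$ be its head. If $[u]=[z]$, record a *delivery* at $u$. Otherwise *probe* $u$ by exploring $B(u)$. If $B(u)\cap(n/2,n]$ contains the tails of $D$ exits that were never pushed and have heads outside $U$, push $D$ of them.
3. From the delivered vertices later than $\delta n$, visit everything reachable by local edges through vertices later than $\delta n$.

**Recognizing edges.** Call the cells $0$ and $N-1$ *spoiled*. Also call $\alpha$ spoiled if some copy has a tail in $\alpha$ later than $\delta n$ and a head in $\alpha$, $2\alpha$ or $2\alpha+1$. In an unspoiled cell, the local edges and exits with tails later than $\delta n$ can be recognized from their endpoints.

An edge with tail later than $\delta n$ is a copy into a given cell with probability at most the expected in-degree of that cell divided by $\delta n$. The in-degrees sum to $M$, and each cell is the tail cell of $O(L)$ edges. So the expected number of spoiled cells is $O(L)$, and whp there are at most $d^2$.

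At most $2^{d/2+1}$ cells can be reached from a given cell in $d/2$ steps, and at most as many can reach it. Whp the cells in either relation to a spoiled cell or to $[z]$ therefore contain $o(n)$ vertices. Since $s$ and $z$ are uniform and independent, Lemma 5 shows that whp:

- no spoiled cell reaches $[z]$ within $d/2$ steps;
- no cell meeting $U$ reaches a spoiled cell or $[z]$ within $d/2$ steps.

The search uses only cells on directed paths of length at most $d$ from $U$ to $[z]$. Whp none of them is spoiled, so the assumption on recognizing edges can be dropped.

**Success of a probe.** Only $o(n)$ vertices have degree above $\sqrt d$. By Lemma 5, whp $U$ contains none of them, and so its total degree is at most $d$.

Condition on $s$, $z$ and all choices other than the heads of shifts. Condition also on $U$, on which shifts point into $U$, and on their heads. For any fixed set $U_0$, the corresponding data determine whether $U=U_0$. Hence the remaining shift heads are independent, and each is uniform among its allowed vertices outside $U$.

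The conditioning determines the events of Lemmas 8 and 9, the event in (5), the total degree of $U$, and the distances from the cells of $U$ to $[z]$. Assume that all of these are favorable. The search does not use the remaining heads until it pops the corresponding exits.

Call an exit *used* if it has been pushed or points into $U$. At most $R+4D^2d+d\le6D^2d$ exits are ever used. Call a vertex $u$ *blocked* if $u\in U$ or if $B(u)$ contains the tail of a used exit. By symmetry of $B$, the number of blocked vertices is at most

$$7bD^2d\le\rho\delta_0L/8 .$$

A popped exit has a tail with time $x\ge\delta_0$, and so has at most $2xL$ possible heads. By Lemma 9, at least $\rho xL/8$ of them are rich and unblocked. Thus, whatever the past, each probe pushes $D$ exits with probability at least $\rho/16$. We may couple the probes so that their successes dominate the indicators in (4).

**Completing the deliveries.** Suppose that (4) holds. After $j$ probes and $k$ deliveries, the stack holds more than $j/2-k$ exits.

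It holds at most $R+Dd$ exits, because the batches on it come from cells at strictly decreasing distances from $[z]$. Since $k\le d/5$, it follows that $j+k<4Dd$ for large $n$. So the iteration limit is not reached.

If the stack became empty, we would have $k>j/2$, and in particular $k\ge1$. The first delivery needs at least $d/2-1$ probes, so $k>d/4-1/2>d/5$. This is impossible. Hence all $\lfloor d/5\rfloor$ deliveries are made.

**Reaching the target.** Every delivered exit has its tail later than $n/2$, and the cell $[z]$ misses $U$. Each delivery therefore lands in $S_z$ with conditional probability at least $h/(L+1)$. The probability that $\lfloor d/5\rfloor$ deliveries are made and all miss is at most

$$\Big(1-\frac h{L+1}\Big)^{\lfloor d/5\rfloor}\le\exp\Big(-\frac h{20K}\Big)\le\varepsilon .$$

If one of them lands in $S_z$, step 3 finds $z$. Collecting the errors from the choice of $\eta$, (4), Lemma 8, (5) and this bound, the success probability is at least $\zeta(q)-5\varepsilon-o(1)$.

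**Cost.** Step 1 makes $O(1)$ visits. Each of the $O(d)$ probes visits at most $(r+1)b$ vertices. Step 3 visits at most $L+1$. All these vertices are later than $\delta n$, and they form at most $|U|$ sets connected by affinity edges. By Lemma 10, whp their total degree is at most $C\log n$ for a constant $C$. Stopping the search at this budget changes its success probability by $o(1)$. □
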